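# How Far the 4ρ Condition Can Be Relaxed for Intercepting a Target on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a pursuer with minimum turn radius $\rho$ that must match, in minimum time, the position and heading of a target traveling on a circle. Manyam, Casbeer, Von Moll and Fuchs showed that, for a circle of radius $\rho$, the optimal path is a shortest (Dubins) path if the pursuer starts more than $4\rho$ from the circle. For a pursuer starting outside the circle, we find the best possible constant for every radius and every speed. It equals $4\rho$ whenever the yaw rate of the target is at most the maximum yaw rate of the pursuer. It always exceeds $2\rho$, and it tends to $2\rho$ as the target speed grows. We also prove, for any continuously moving target and with no distance assumption, that an optimal interception path longer than $(2\pi+4\omega)\rho\approx9.24\rho$ is a shortest path, where $\omega=\cos\omega$. Slow targets on circles of any radius show that this constant cannot be lowered.

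## I. INTRODUCTION

A fixed wing aircraft that has to join a loitering vehicle must reach it at the right place, time and heading. A convenient way to plan this maneuver is to compute the shortest path to each point of the loiter circle, and to look for the first point at which the two travel times agree. The planning problem then becomes one scalar equation.

This reduction is not always valid. The length of the shortest path can jump as its end point moves. The pursuer may then pass from being too late to being too early, and its best option is a path that deliberately wastes time. Manyam, Casbeer, Von Moll and Fuchs [1] exclude this behavior by requiring the whole circle to be more than four turn radii from the pursuer, which they call the $4\rho$ condition. We ask how much of this condition is needed. Locating the jumps does not answer the question, since a jump is harmless if the target can always be caught before reaching it. The answer therefore depends on the speed of the target.

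### A. Literature

Shortest paths of bounded curvature were characterized in [2], and their synthesis is given in [3]. Shortest paths to a circle, without timing constraints, are studied in [4], [5]. For interception with a free final heading, sufficient conditions for the optimal path to be a shortest path are given in [6], along with examples where it is not. These conditions are refined in [7].

For a prescribed final heading, Buzikov and Galyaev [8] describe a family of candidate optimal paths for a general target, and this family includes paths that are not shortest. Separation by $4\rho$ is assumed in [1] for circular targets and in [9] for targets on a line. The proof in [1] is written for a circle of radius $\rho$, and the result is stated to hold for other radii. The attainable path lengths between two fixed configurations are determined in [10].

It is thus known that the reduction can fail at short range. To our knowledge, neither the exact clearance that prevents failure for a circular target nor the largest path length at which failure can occur has been determined.

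Section II states the problem and outlines the approach. Section III derives the exact clearance. Section IV gives the length threshold and examines the bisection algorithm of [1], and Section V concludes.

## II. PROBLEM DESCRIPTION

Let $v_p$ and $v_t$ be the speeds of the pursuer and the target, and let $r_t$ be the radius of the target circle. We choose units in which $\rho=v_p=1$. Two parameters remain:
$$r=\frac{r_t}{\rho},\qquad k=\frac{v_p/\rho}{v_t/r_t}.$$
Here $k$ is the maximum yaw rate of the pursuer divided by the yaw rate of the target.

By symmetry we let the target travel clockwise, and we measure all angles clockwise. Put
$$u(\theta)=(\cos\theta,-\sin\theta),\qquad e(\theta)=(\sin\theta,\cos\theta),$$
so that $\langle e(x),u(y)\rangle=\sin(x-y)$. A configuration $(z,\theta)$ has velocity $u(\theta)$, *left center* $z+e(\theta)$ and *right center* $z-e(\theta)$. A *path* is a unit speed curve with a 1-Lipschitz heading $\theta(t)\in\mathbb R$. Its *sweep* is $\max\theta-\min\theta$.

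The target circle is centered at the origin. At time $t$ the target has configuration $q(\alpha)=(re(\alpha),\alpha)$, where $\alpha=\alpha(t)=\alpha_i+t/k$. The problem of [1] is to find the least time $T^*$ for which a path of length $T^*$ joins the initial configuration of the pursuer to $q(\alpha(T^*))$. The *clearance* $h$ is the distance from the initial position $P$ of the pursuer to the circle.

Let $D(q)$ be the length of a shortest path to $q$, and write $D(\alpha)=D(q(\alpha))$. By [2], a shortest path has type CSC, or type CCC with a middle arc longer than $\pi$. Here S is a straight segment, C is a left (L) or right (R) arc of radius 1, and pieces may vanish. A *Dubins path* always means a shortest path, of any of these types. Thus the optimal interception path is a Dubins path exactly when $T^*=D(\alpha(T^*))$.

Our contributions are the following:

- For a pursuer outside the circle and all $r,k>0$, we find the least number $c(r,k)$ such that $h>c(r,k)$ forces the optimal path to be a Dubins path.
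- For any continuously moving target, we prove that $T^*>2\pi+4\omega$ forces the same conclusion, and that this bound is sharp already for circles.
- For $r=1$, we show that the bisection algorithm of [1] can miss the optimum by more than half a lap whenever $v_t>v_p$, even under the $4\rho$ condition.

### A. Solution Approach

Define
$$F(\alpha)=D(\alpha)-k\alpha,\qquad\text{so that}\qquad D(\alpha(t))-t=F(\alpha(t))+k\alpha_i. \tag{1}$$
No interception is possible until $F$ drops to the level $-k\alpha_i$ or below. A downward jump of $F$ therefore matters only if it lands below all earlier values of $F$, including those of the previous lap. We show that, for $h>2$, downward jumps occur only at the end of an RL path. We then compare this path with the best CSC path of the previous lap. The clearance at which the two tie is $c(r,k)$.

## III. ANALYSIS OF DUBINS PATHS

We first define the constant. For $|\lambda-m|\le2\le\lambda+m$, define $\beta,\gamma\in[0,\pi]$ by
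$$\cos\beta(\lambda,m)=\frac{\lambda^2-m^2-4}{4m},\qquad \cos\gamma(\lambda,m)=\frac{\lambda^2-m^2+4}{4\lambda}.$$
By the law of cosines,
$$me(0)+2e(\beta)=\lambda e(\beta-\gamma),\qquad \beta\ge\gamma. \tag{2}$$
Let $H(\lambda,m)=(1-k)\beta(\lambda,m)+(1+k)\gamma(\lambda,m)$.

Suppose $k<1$. Put $\sigma=1$ if $k\le r$ and $\sigma=-1$ otherwise, and let
$$\phi_k=\arccos\frac{1+\sigma k}{1+\sigma r},\qquad E=(1+\sigma k)\phi_k-(1+\sigma r)\sin\phi_k,\qquad \psi_k(m)=\arccos\frac{k-1}{m}.$$
For $1+r\le m\le3+r$, define
$$G(m)=H(1+r,m)-(1-k)\psi_k(m)-\sqrt{m^2-(1-k)^2}-E. \tag{3}$$
Let $m^*$ be the largest $m$ in this interval with $G(m)\le2\pi k$; it exists by Lemma 4. For $k\ge1$, put $m^*=3+r$. In both cases,
$$c(r,k)=m^*+1-r.$$

**Theorem 1.** *Let $r,k>0$, and let the pursuer start outside the circle with clearance $h$.*

1. *We have $2<c(r,k)\le4$. For fixed $r$, the constant is nondecreasing in $k$, equals $4$ for $k\ge1$, and tends to $2$ as $k\to0$.*
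2. *For every $h\in(2,c(r,k))$, there are an initial heading and an $\alpha_i$ for which the optimal interception path is strictly longer than a CSC path to the same final configuration.*
3. *If $h>c(r,k)$, the optimal interception path is a Dubins path for every initial heading and every $\alpha_i$.*

The three parts are proved in Lemmas 4, 5 and 6.

### A. General Properties of Paths

The first two lemmas collect facts of a familiar kind (compare [3], [10]). We prove them in the form we need.

**Lemma 1.** *Consider a path from $(z_0,\theta_0)$ to $(z_1,\theta_1)$, where $z_0\ne z_1$.*

*(a) Fix a heading $\psi$. Let $A,B\in[0,\pi]$ be the angles that $u(\theta_0)$ and $u(\theta_1)$ make with $u(\psi)$, and let*
$$s=\langle z_1-z_0,u(\psi)\rangle-\sin A-\sin B.$$
*If $s\ge0$, the length of the path is at least $A+s+B$. If $s=0$, $0<A,B<\pi$ and equality holds, the path consists of two arcs of lengths $A$ and $B$ meeting at heading $\psi$.*

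*(b) If the sweep is at most $\pi$, the initial right center and the final left center are at least $2$ apart.*

*Proof.* (a) Let $w(t)\in[0,\pi]$ be the angle between the velocity and $u(\psi)$, and let $w_0$ be its minimum. Then $w$ is 1-Lipschitz, and
$$X:=\int\cos w\,dt=s+\sin A+\sin B\ge0.$$
If $w_0\ge\pi/2$, this forces $w\equiv\pi/2$, which gives both $X=0$ and $X\ge2$. Hence $w_0<\pi/2$. The function $f(w)=1-\cos w/\cos w_0$ is nonnegative on $[w_0,\pi]$, so the length satisfies
$$\ell=\frac{X}{\cos w_0}+\int f(w(t))\,dt\ \ge\ \frac{X}{\cos w_0}+\int_{w_0}^Af+\int_{w_0}^Bf=A+B+\frac{s}{\cos w_0}+2(\tan w_0-w_0).$$
This proves the bound. Equality forces $w_0=0$. If also $s=0$, then $w$ runs from $A$ to $0$ to $B$ in time $A+B$, hence at unit rate.

(b) Let $\psi=\max\theta$ and $w=\psi-\theta\in[0,\pi]$. The vector between the two centers has component $\cos w(0)+\cos w(\ell)+\int\sin w\,dt$ along $e(\psi)$. Since $w$ vanishes somewhere, the integral is at least $(1-\cos w(0))+(1-\cos w(\ell))$. ∎

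Taking $\psi$ along the straight segment in (a) shows that a CSC path with distinct end points and both arcs at most $\pi$ is a shortest path.

**Lemma 2.**

*(a) A path with sweep at least $\pi$ can be lengthened by any amount, keeping its end configurations. A path containing a segment of length at least $s>0$ can be lengthened by any amount below a positive bound depending only on $s$.*

*(b) If a path of either kind reaches $q$ with length $\ell$, then $\limsup_{q'\to q}D(q')\le\ell$.*

*(c) The function $D$ is lower semicontinuous. If it is discontinuous at $q$, a shortest path to $q$ has type RL or LR, with both arcs in $[0,\pi)$.*

*Proof.* (a) In the first case, insert segments of equal length at two points with opposite velocities. In the second case, replace the segment by a shallow smooth bump.

(b) By the insertion in (a), we may assume at arbitrarily small cost that the path contains a segment. Keep the part before the segment, and move the part after it rigidly so that it ends at $q'$. Reconnect the two parts by the cubic graph with the required end points and slopes. As $q'\to q$, its curvature tends to zero and its length tends to that of the segment.

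(c) By the Arzelà–Ascoli theorem applied to the headings, paths of bounded length have a subsequence converging to a path. This gives lower semicontinuity. At a discontinuity, (b) shows that a shortest path has no segment and has sweep less than $\pi$. Dubins' theorem leaves only the stated types. ∎

Adding a full loop and using (a), every length at least $D(q)+2\pi$ is attainable. Since $D(\alpha)$ is bounded, interception is always feasible, and the same compactness argument shows that $T^*$ is attained.

### B. Paths from a Tangential Start

Let $S_m$ be the configuration $((m+1)e(0),0)$. Its right center is $me(0)$ and its clearance is $m+1-r$.

Consider a path from $S_m$ that turns right through $\psi\in[0,\pi]$, goes straight for a length $s$, and turns through $\phi\in[0,\pi]$. Put $\varepsilon=1$ if the last turn is left and $\varepsilon=-1$ if it is right. The center of the last arc is $me(0)+su(\psi)+(1+\varepsilon)e(\psi)$. The path ends at $q(\alpha)$ if its final heading is $\alpha$ and this center is $(r+\varepsilon)e(\alpha)$, that is, if
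$$\alpha=\psi-\varepsilon\phi,\qquad p:=1+m\cos\psi=(r+\varepsilon)\cos\phi-\varepsilon,\qquad s=m\sin\psi-(1+\varepsilon r)\sin\phi. \tag{4}$$
The number $p$ is the signed distance from the origin to the line of the segment.

For $1+r\le m\le3+r$, put
$$a=\beta(1+r,m),\qquad b=\gamma(1+r,m),\qquad \alpha_j=a-b\ge0,\qquad p_j=\frac{(1+r)^2-m^2}{4}\le0.$$
By (2), the RL path with arcs $a$ and $b$ ends at $q(\alpha_j)$. We form one family of paths by letting $\phi$ decrease from $b$ to $0$ with $\varepsilon=1$, and then increase from $0$ to $\pi$ with $\varepsilon=-1$.

**Lemma 3.** *Along this family, $\alpha$ increases from $\alpha_j$ to $\bar\alpha=2\pi-\arccos\frac{r-1}{m}$. All its members are shortest paths, all but the first have $s>0$, and $D'(\alpha)=p$. For $m>3+r$, the same properties hold for the family started at $\varepsilon=1$, $p=0$.*

*Proof.* By (4), the quantity $m^2-(p-1)^2-(1+\varepsilon r)^2\sin^2\phi$ equals $4(p-p_j)$ if $\varepsilon=1$, and $m^2-(r-1)^2$ if $\varepsilon=-1$. Hence $\psi$ exists, and $s>0$ except at the RL path. Lemma 1 gives $D=\psi+s+\phi$. Differentiating (4),
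$$\frac{d\psi}{d\phi}=\frac{(r+\varepsilon)\sin\phi}{m\sin\psi},\qquad \frac{d\alpha}{d\phi}=-\frac{\varepsilon s}{m\sin\psi},\qquad \frac{dD}{d\phi}=p\,\frac{d\alpha}{d\phi}.$$
The claims follow. ∎

The interpretation of $D'$ as a distance from the center is due to [4], for $r=1$.

Along the family, $p$ increases from $p_j$ to $r$, and then moves monotonically to $2-r$. For $k<1$, let $\alpha_k$ be the first position with $p=k$. There $\varepsilon=\sigma$, $\psi=\psi_k$ and $\phi=\phi_k$. We have $\alpha_k<\pi$. This is clear if $\sigma=1$, and for $\sigma=-1$ it follows from $\cos(\pi-\psi_k)=(1-k)/m<\cos\phi_k$. Substituting (4) into (1) gives
$$G(m)=F(\alpha_j)-F(\alpha_k)=\int_{\alpha_j}^{\alpha_k}(k-p)\,d\alpha. \tag{5}$$

**Lemma 4.** *For $k<1$, the function $G$ is strictly increasing and $G(1+r)<2\pi k$. If $m^*<3+r$, then $G(m^*)=2\pi k$ and*
$$m^{*2}-(1+r)^2>4k. \tag{6}$$
*Moreover, part 1 of Theorem 1 holds.*

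*Proof.* Differentiating the definitions of $\beta$ and $\gamma$ gives
$$\frac{\partial H}{\partial m}(\lambda,m)=N\Big(m,\frac{\lambda^2-m^2}{4}\Big),\qquad N(m,p)=\frac{m^2+(1-k)(p-1)}{m\sqrt{m^2-(p-1)^2}}. \tag{7}$$
We also have
$$\frac{\partial N}{\partial p}=\frac{m(p-k)}{(m^2-(p-1)^2)^{3/2}}<0\qquad\text{for }1-m<p<k. \tag{8}$$
It follows from (3) that $G'(m)=N(m,p_j)-N(m,k)>0$ on $(1+r,3+r)$.

By (5), $G(m)<\pi(k-p_j)$. At $m=1+r$ this reads $G<\pi k$, so $m^*>1+r$ and $c>2$. If $m^*<3+r$, continuity gives $G(m^*)=2\pi k$. The same inequality then gives $-p_j>k$, which is (6).

By (5), raising $k$ by $\delta$ within $(0,1)$ raises $G$ by at most $\pi\delta$. Hence $m^*$ is nondecreasing in $k$. Finally, for fixed $m>1+r$, the part of the integral (5) where $p<0$ is bounded below by a positive number independent of $k$. Hence $m^*\to1+r$ as $k\to0$. ∎

### C. The Lower Bound

**Lemma 5.** *Let $1+r<m<m^*$ and let the pursuer start at $S_m$. For some $\alpha_i$, the optimal interception occurs at a position in $[\alpha_j,\bar\alpha]$, along a path strictly longer than the CSC path of Lemma 3.*

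*Proof.* We first show that $F(\alpha)>F(\alpha_j)$ on $[\alpha_j-2\pi,\alpha_j)$, by splitting this interval into three parts.

*(i) Positions $\alpha-2\pi$ with $\alpha\in[\alpha_j,\bar\alpha]$.* We must show that
$$D(\alpha)+k(2\pi+\alpha_j-\alpha)>a+b. \tag{9}$$
If $k\ge1$, this follows from $D(\alpha)\ge\alpha$ and $a+b<2\pi$.

Let $k<1$. Since $F'=p-k$, the minimum of $F$ on $[\alpha_j,\bar\alpha]$ is at $\alpha_k$ or, only if $r>1$, at $\bar\alpha$. At $\alpha_k$, inequality (9) is $G(m)<2\pi k$, which holds by Lemma 4. For the other point, put $\bar x=2\pi-\bar\alpha$. By (4),
$$D(\bar\alpha)=2\pi-\bar x+m\sin\bar x. \tag{10}$$
If $r>1$, then $\bar x<\pi/2$ and $m>2$. Thus $D(\bar\alpha)\ge2\pi$, and (9) holds there too.

*(ii) Positions $-x$ with $0\le x\le\bar x$.* Apply Lemma 1(a) with $\psi=\pi-x$. Then $A=\pi-x$, $B=\pi$ and $s=m\sin x$, so
$$F(-x)\ge2\pi-x+m\sin x+kx.$$
The right side is concave. It exceeds $F(\alpha_j)$ at $x=0$, and also at $x=\bar x$ by (10) and (i). It therefore does so throughout.

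*(iii) Positions $0\le\alpha<\alpha_j$.* The vector from the initial right center to the final left center is
$$W(\alpha)=(1+r)e(\alpha)-me(0)=|W|e(\chi),$$
where $\alpha\le\chi(\alpha)\le\pi$ and $\chi(\alpha_j)=a$. Apply Lemma 1(a) with $\psi=\chi$. Then $A=\chi$, $B=\chi-\alpha$ and $s=0$, so $D(\alpha)\ge2\chi-\alpha$. Since $\chi'=(1+r)(1+r-m\cos\alpha)/|W|^2$,
$$\frac{d}{d\alpha}(2\chi-\alpha)=\frac{(1+r)^2-m^2}{|W|^2}<0.$$
Hence $D(\alpha)>2a-\alpha_j=a+b$, and so $F(\alpha)>F(\alpha_j)$.

Next we show that $\liminf_{\alpha\uparrow\alpha_j}D(\alpha)>a+b$. Otherwise, shortest paths to some positions $\alpha_n\uparrow\alpha_j$ converge, with their headings, to a path of length $a+b$ ending at $q(\alpha_j)$. By Lemma 1(a), the limit is the RL path, whose sweep is $a<\pi$. Lemma 1(b) then gives $|W(\alpha_n)|\ge2$ for large $n$. This is impossible, because $|W|$ increases strictly on $[0,\alpha_j]$ and $|W(\alpha_j)|=2$.

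Together with lower semicontinuity and $F(\alpha-2\pi)=F(\alpha)+2\pi k$, these facts give
$$\inf_{\alpha<\alpha_j}F(\alpha)>F(\alpha_j).$$
Choose $-k\alpha_i$ strictly between these two numbers. By (1), the target reaches $\alpha_j$ at a time $t_j>D(\alpha_j)$, and no interception is possible before $t_j$. Let $\bar t$ be the time at which the target reaches $\bar\alpha$.

Suppose that $D(\alpha(t))<t$ throughout $[t_j,\bar t]$. The path to $\bar\alpha$ contains a half circle, so Lemma 2(a) gives an interception at $\bar t$. Hence $T^*\in[t_j,\bar t]$.

Otherwise, let $t_1\in(t_j,\bar t]$ be the first time with $D(\alpha(t_1))=t_1$. As $t\uparrow t_1$, the surplus $t-D(\alpha(t))$ tends to zero, while the segment length stays bounded away from zero. Lemma 2(a) gives an interception before $t_1$, so $T^*\in[t_j,t_1)$.

In both cases $D(\alpha(T^*))<T^*$. ∎

### D. The Matching Upper Bound

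**Lemma 6.** *If $|P|>m^*+1$, the optimal interception path is a Dubins path.*

*Proof.* Let $T_0$ be the least $t\ge0$ with $D(\alpha(t))\le t$. It exists by lower semicontinuity, and $0<T_0\le T^*$. Put $\alpha_0=\alpha(T_0)$. If $D(\alpha_0)=T_0$, then $T^*=T_0$ and we are done.

Suppose that $D(\alpha_0)<T_0$. Then $D$ is not left continuous at $\alpha_0$. By Lemma 2(c), a shortest path to $q(\alpha_0)$ has type RL or LR, with arcs less than $\pi$. Its end points are less than $4$ apart, so $c<h<4$. Hence $k<1$, $G(m^*)=2\pi k$, and (6) holds. Both arcs are positive because $h>2$.

*The type is not LR.* For an LR path with last arc $\phi$, the initial left center is
$$Z=(r-1)e(\alpha_0)+2e(\alpha_0-\phi).$$
If $r\ge1$, this gives $|P|\le r+2$, contrary to $h>2$. If $r<1$, the derivative of $|Z-(r-1)e(\alpha)|^2$ at $\alpha_0$ is $-4(1-r)\sin\phi<0$. For $\alpha$ slightly below $\alpha_0$ the two turning circles are then disjoint, and their LSR path converges to the given LR path. This makes $D$ left continuous, a contradiction.

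The type is therefore RL. Rotate the plane so that the initial right center is $me(0)$. Since $|P|\le m+1$, we have $m^*<m<3+r$. The heading $\psi$ at the inflection and the last arc $\phi$ satisfy (4) with $\varepsilon=1$ and $s=0$. Thus $\sin\psi>0$, and after shifting angles by multiples of $2\pi$ we have $\psi=a$, $\phi=b$ and $\alpha_0=\alpha_j$. The initial heading is some $\theta_0\in(a-\pi,a)$.

For a path of length $\ell$ that ends on the circle with final heading $\alpha$, call $\ell-k\alpha$ its *cost*. The RL path has cost $J=H(1+r,m)-\theta_0$. We will construct another path, of length $\ell_1$ and final heading $\alpha_1<2\pi$, whose cost $J_1$ satisfies
$$J-J_1>2\pi k. \tag{11}$$

*Case 1: $\theta_0\le\psi_k(m)$.* Turn right to heading $\psi_k(m)$, and follow the segment and last arc of the path to $\alpha_k$. By (5), $J-J_1=G(m)>2\pi k$.

*Case 2: $\theta_0>\psi_k(m)$.* Let $\lambda$ be the distance from the origin to the initial left center. Then $\theta_0=\beta(\lambda,m)$, and the case assumption gives $\lambda^2-m^2<4k$. By the parallelogram law,
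$$\lambda^2+m^2=2|P|^2+2>m^{*2}+(m^*+2)^2.$$
Using $m<3+r$, $m^*>1+r$ and (6), we get
$$\lambda^2-m^{*2}>(m^*+2)^2-(3+r)^2>m^{*2}-(1+r)^2>4k.$$
Hence $m_1=\sqrt{\lambda^2-4k}$ lies in $(m^*,m)$.

Turn left through $\xi=\gamma(\lambda,m)-\gamma(\lambda,m_1)>0$. The left center stays fixed, and the angle $\gamma$ in (2) decreases to $\gamma(\lambda,m_1)$. Up to a rotation about the origin, the new configuration therefore has right center $m_1e(0)$ and heading $\beta(\lambda,m_1)=\psi_k(m_1)$. Continue with the corresponding segment and last arc, as in Case 1. The final heading is $\alpha_1=\theta_0-\xi-\sigma\phi_k<2\pi$, and
$$J_1=(1+k)\xi-k\theta_0+\sqrt{m_1^2-(1-k)^2}+E.$$
Writing $\Delta(x)=H(1+r,x)-H(\lambda,x)$, we obtain
$$J-J_1=G(m_1)+\Delta(m)-\Delta(m_1).$$
For $m_1\le x\le m$ we have
$$1-x<\frac{(1+r)^2-x^2}{4}<\frac{\lambda^2-x^2}{4}\le k.$$
Thus $\Delta'(x)>0$ by (7) and (8). Since $G(m_1)>2\pi k$, inequality (11) follows.

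Finally, put $t=T_0+k(\alpha_1-2\pi-\alpha_j)<T_0$. Since $T_0>D(\alpha_j)$, inequality (11) gives
$$t>J+k\alpha_1-2\pi k>\ell_1.$$
At time $t$ the target is at $q(\alpha_1)$, so $D(\alpha(t))\le\ell_1<t$. This contradicts the definition of $T_0$. ∎

Lemmas 4, 5 and 6 together prove Theorem 1.

## IV. OPTIMAL INTERCEPTION PATH

Theorem 1 leaves no room to lower the clearance unless the target turns faster than the pursuer can. The clearance can, however, be replaced entirely by a condition on the length of the path. Let $\omega=0.7390\ldots$ be the solution of $\omega=\cos\omega$, and put
$$\tau=2\pi+4\omega=9.2395\ldots$$

**Theorem 2.**

1. *Let the target configuration $Q(t)$ be any continuous function of time for which interception is possible. If $T^*>\tau$, the optimal interception path is a Dubins path.*
2. *For every $r>0$ and $t_1<\tau$, there is a target moving at constant speed on a circle of radius $r$, with the pursuer starting outside it, such that $t_1\le T^*\le\tau$ and the optimal interception path is not a Dubins path.*

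The proof uses the following lemma, which is proved in the Appendix.

**Lemma 7.** *For every configuration $q$, each $t\ge\max\{D(q),\tau\}$ is the length of a path to $q$. Moreover, $\limsup_{q'\to q}D(q')\le\max\{D(q),\tau\}$.*

*Proof of Theorem 2.* For part 1, suppose that $T^*>\max\{D(Q(T^*)),\tau\}$. By the second statement of Lemma 7, every $t$ slightly below $T^*$ satisfies $t>\max\{D(Q(t)),\tau\}$. The first statement then gives an interception at time $t$, a contradiction.

For part 2, place the pursuer at the origin with heading $0$, and let $x=\pi-2\omega$. The RL path with both arcs equal to $x$ ends at $q^*=(z,0)$, where
$$z=(z_1,z_2)=(2\sin x,\ -2(1-\cos x)),\qquad |z|=4\sin(x/2)=4\omega.$$
Take the clockwise circle of radius $r$ that passes through the configuration $q^*$. It lies below the horizontal axis, so the pursuer is outside it.

At $q^*$, the vector from the initial right center to the target's left center is $2e(x)$, and the latter center moves in the direction $u(0)$. The distance between these centers therefore increases through $2$ as the target passes $q^*$. Just after $q^*$, there is an RSL path of length close to $2x$. Just before $q^*$, there is no RSL path.

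We claim that $\liminf D\ge\tau$ as $q^*$ is approached from the earlier side. Along a subsequence, the shortest paths have a fixed type and converge to a path ending at $q^*$. The initial and final headings agree, so the two left centers are $|z|$ apart, and so are the two right centers. There are three possibilities.

- *LSL or RSR.* The segment has length $|z|$. The total turning is a multiple of $2\pi$, and it is nonzero because $z_2\ne0$. The length is at least $2\pi+|z|=\tau$.
- *CCC.* The middle arc $y\in[\pi,2\pi]$ satisfies $4\sin(y/2)=|z|$, so $y=2\pi-x$. The outer arcs sum to $y$ modulo $2\pi$. The length is at least $2y=\tau$.
- *LSR.* The segment satisfies $s^2=|z-(0,2)|^2-4>|z|^2$. Both arcs are congruent modulo $2\pi$ to some $y$, and $2(1-\cos y)+s\sin y=z_2<0$. Hence both arcs exceed $\pi$, and the length exceeds $\tau$.

This proves the claim. We may assume that $2x<t_1<\tau$. Let the target pass $q^*$ at time $t_1$. If it is slow enough, then $D(Q(t))>t_1$ on $[0,t_1)$ and $D(Q(t))<t_1$ on $[t_1,\tau]$. Lemma 7 gives an interception at time $\tau$. Hence $t_1\le T^*\le\tau$ and $D(Q(T^*))<T^*$. ∎

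In this example, a still slower target remains near $q^*$ until $t$ exceeds the shortest CSC length to every point of the circle. The equation for equal travel times used in [1] then has no solution. Thus the algorithm of [1] need not return a feasible path when the $4\rho$ condition fails, contrary to a remark made there.

That algorithm also needs a restriction when the $4\rho$ condition holds. It steps through the successive minimizers of $D$ until it finds one that the pursuer can reach in time. It then bisects the preceding interval, which we take to be done until the travel times agree. The risk that bisection selects the wrong root was noted in [9] for targets on a line. On the circle it arises as soon as the target is the faster vehicle, so the optimality claim for the algorithm in [1, Proposition 1] requires a speed assumption.

**Proposition 1.** *Let $r=1$ and $h>4$. If $v_t<v_p$, the bisection finds the optimal interception. For every $v_t>v_p$, there are an initial heading and an $\alpha_i$ for which its interception is later than the optimal one by more than half a lap of the target.*

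*Proof.* Here $k=v_p/v_t$. The pursuer can follow the circle, so $D(\alpha')\le D(\alpha)+\alpha'-\alpha$ for $\alpha'>\alpha$. If $k>1$, then $F$ is strictly decreasing. The travel times agree at only one position, which is optimal by Theorem 1.

Let $k<1$, and start at $S_m$ with $m=h$. Put $\psi_0=\arccos(-1/m)$. Lemma 1(a) with $\psi=\psi_0$ gives
$$D(\alpha)\ge\psi_0+\sqrt{m^2-1}+B-\sin B+\sin(\alpha-\psi_0),$$
where $B$ is the angle between $u(\alpha)$ and $u(\psi_0)$. Modulo $2\pi$, the right side is least only at $\alpha_{\min}=\psi_0-\pi/3$. Equality holds there by Lemma 3, so $\alpha_{\min}$ is the unique minimizer of $D$ modulo $2\pi$.

By Lemma 3, $F$ decreases strictly on $[\alpha_{\min},\alpha_k]$ and increases strictly on $[\alpha_k,3\pi/2]$. Moreover,
$$0<\alpha_{\min}<\alpha_k<\pi/2<\alpha_{\min}+\pi<3\pi/2.$$
Choose $\alpha_i$ so that
$$F(\alpha_k)<-k\alpha_i<\min\{F(\alpha_{\min}),F(\alpha_{\min}+\pi)\}.$$
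Then $\alpha_i<0$, since $F(\alpha_k)>4-\pi/2$. By (1), the travel times agree somewhere in $(\alpha_{\min},\alpha_k)$.

The pursuer is late at $\alpha_{\min}$ and at all earlier minimizers. It is early at the next one, because $F(\alpha_{\min}+2\pi)<F(\alpha_k)$. The algorithm therefore bisects $[\alpha_{\min},\alpha_{\min}+2\pi]$. The pursuer is late at the midpoint, so the left half is discarded. Every remaining root exceeds $3\pi/2$, whereas the optimal position is below $\pi/2$. ∎

As an example, we evaluate Theorem 1 in the case $r_t=\rho$ treated in [1]. Here $c=m^*$, and for $k=v_p/v_t<1$ formula (3) becomes
$$G(m)=(3+k)\arcsin\frac m4-(1-k)\arcsin\frac{1-k}{m}-\sqrt{m^2-(1-k)^2}-(1+k)\arccos\frac{1+k}{2}+\sqrt{4-(1+k)^2}.$$
Numerically, $G(4)=2\pi k$ at $v_t/v_p\approx4.30$. The constant $4\rho$ is therefore optimal up to this speed ratio and no further. The exact clearance is about $3.84\rho$ at speed ratio $10$, and about $3.00\rho$ at speed ratio $100$.

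## V. CONCLUSIONS

For a pursuer starting outside the target circle, we determined the exact clearance beyond which the optimal interception path is a shortest path. The value $4\rho$ cannot be improved unless the target turns faster than the pursuer can, and $2\rho$ is never enough. Without any clearance assumption, the conclusion holds for all optimal paths longer than $(2\pi+4\omega)\rho$, and this constant is sharp.

We have not determined the best clearance for a pursuer starting inside a circle of radius greater than $2\rho$. We also leave open whether the optimal path must have type CSC when the clearance lies between $c(r,k)\rho$ and $4\rho$.

## REFERENCES

[1] S. G. Manyam, D. Casbeer, A. Von Moll, and Z. Fuchs, "Optimal target intercept paths for vehicles with turn radius constraints," arXiv:1810.02676, 2018.

[2] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

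[3] X.-N. Bui, J.-D. Boissonnat, P. Souères, and J.-P. Laumond, "Shortest path synthesis for Dubins non-holonomic robot," in *IEEE International Conference on Robotics and Automation*, pp. 2–7, 1994.

[4] S. G. Manyam, D. Casbeer, A. Von Moll, and Z. Fuchs, "Shortest Dubins path to a circle," arXiv:1804.07238, 2018.

[5] Z. Chen, "On Dubins paths to a circle," arXiv:1907.09265, 2019.

[6] Y. Meyer, P. Isaiah, and T. Shima, "On Dubins paths to intercept a moving target," *Automatica*, vol. 53, pp. 256–263, 2015.

[7] M. E. Buzikov and A. A. Galyaev, "Time-optimal interception of a moving target by a Dubins car," *Avtomatika i Telemekhanika*, no. 5, pp. 3–19, 2021.

[8] M. E. Buzikov and A. A. Galyaev, "Minimum-time lateral interception of a moving target by a Dubins car," *Automatica*, vol. 135, 2022.

[9] Y. Zheng and Z. Chen, "Time-optimal guidance for intercepting moving targets with impact-angle constraints," arXiv:2101.02881, 2021.

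[10] Z. Chen, K. Wang, et al., "Elongation of curvature-bounded path," *Automatica*, vol. 151, 2023; arXiv:2109.02125.

## APPENDIX

We prove Lemma 7. We use the following case of the elongation theorem of [10]: *if a shortest path between two configurations has type CSC, and their left centers or their right centers are at least $4$ apart, then every length greater than the shortest one is attained by a path between them.*

*Proof of Lemma 7.* Take a shortest path to $q$, and let $D=D(q)$. If its sweep is at least $\pi$, Lemma 2 gives both claims. If $D=0$, apply Lemma 2 to a full loop.

Otherwise the path has type CSC and sweep less than $\pi$. Reflection and reversal of paths preserve lengths, sweeps and segments. We may therefore assume that the initial heading is $0$, the final heading is $\delta\ge0$, and the type is RSR or RSL. Let the arcs be $\phi_1,\phi_2$ and the segment length be $s$. Put $\Theta=\phi_1+\phi_2$ for RSR and $\Theta=\phi_1$ for RSL. Then $\delta\le\Theta<\pi$.

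As the path is traversed, its left center traces a $C^1$ curve $\Gamma$. This curve consists of a segment of length $s$ and right arcs of radius $2$ with total angle $\Theta$. Its length is
$$x=2\Theta+s=D+\delta.$$
Let $\mu$ be the length of its chord and $\psi\in[0,\Theta]$ the heading of its chord.

If $\mu\ge4$, then $s>0$, since otherwise $\mu=4\sin(\Theta/2)<4$. The result quoted above and Lemma 2(b) give the two claims.

Now let $\mu=4\sin\eta$ with $0<\eta<\pi/2$. By Lemma 2, it suffices to find a path to $q$ with sweep at least $\pi$ and length at most $\tau$. Projecting $\Gamma$ on $u(\Theta/2)$ gives
$$\mu\ge4\sin\frac\Theta2+(x-2\Theta)\cos\frac\Theta2\ge4\sin\frac{\min\{x,2\pi\}}{4}. \tag{12}$$
The second inequality holds because the middle expression is an increasing tangent line of the concave function $4\sin(x/4)$ on $[0,2\pi]$. Hence $x\le4\eta<2\pi$. Adding a full loop to the shortest path gives a first candidate, of length
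$$\ell_1=D+2\pi\le2\pi+4\eta-\delta.$$

The curvature of $\Gamma$ is at most $1/2$. The component of its chord along either end tangent is therefore at least $\int_0^x\cos(t/2)\,dt>0$. Thus $\psi<\pi/2$ and $\delta-\psi\le\Theta-\psi<\pi/2$.

We can consequently turn left to heading $\psi-(\pi-\eta)$, right to heading $\psi+(\pi-\eta)$, and left to heading $\delta$. The left center is displaced by $4\sin\eta\,u(\psi)$, so this LRL path ends at $q$. Its sweep exceeds $\pi$, and its length is
$$\ell_2=4\pi-4\eta-\delta.$$
If $\delta\ge1/5$, then $\min\{\ell_1,\ell_2\}\le3\pi-1/5<\tau$, and we are done.

Let $\delta<1/5$. We claim that some path to $q$ has sweep at least $\pi$ and length at most $2\pi+\mu$.

- If $\Theta\le2\delta$, the same projection as in (12) gives $\mu\ge x\cos\delta\ge x-\pi\delta^2\ge x-\delta=D$. The first candidate then suffices.
- If $\Theta>2\delta$, the type is RSL, and $\Gamma$ is one arc followed by a segment. Hence $\psi\ge\Theta/2>\delta$. The LSL path with pieces $2\pi-\psi$, $\mu$ and $\psi-\delta$ ends at $q$. It has sweep $2\pi-\delta$ and length $2\pi+\mu-\delta$.

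Put $y=\pi/2-\eta$. The shorter of this path and the LRL path has length at most
$$\min\{2\pi+4\sin\eta,\ 4\pi-4\eta\}=2\pi+4\min\{\cos y,\ y\}\le2\pi+4\omega=\tau.\qquad∎$$
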